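\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\head}[1]{\par\vspace{0.2cm}\noindent\textit{\textbf{#1}}}

\begin{document}

\title{Prescribed-Time Observers Attain Every Achievable Disturbance--Noise Trade-Off, up to a Constant, for Lipschitz Triangular Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prescribed-time observer is known to reject bounded matched disturbances of any size when the output is measured exactly. We treat globally Lipschitz triangular systems of order $n$ with a known Lipschitz constant, a disturbance in every equation, and measurement noise. These signals are measured in $L^p$ norms, with the exponent bounded away from $1$ in the equation of the estimated state. We give a condition that is necessary and sufficient, up to a constant, for a family of error bounds at the prescribed time to be achievable. It follows that any estimator, even one with unlimited memory, is matched within a constant factor by one observer of order at most $2n$, in worst-case error and for all amplitudes and exponents at once. This observer has singular gains at the initial and prescribed times. For bounded matched disturbances and bounded right-continuous noise, a switched observer keeps the bounds at all later times, up to an arbitrarily small floor, provided that they allow some noise.
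\end{abstract}

\section{Introduction}

An observer has to attribute each unexpected change of the output either to the plant or to the sensor. Its accuracy therefore depends on what is known about the disturbances and the noise. For a chain of $n$ integrators with disturbance bound $D$ and noise bound $N$, the best accuracy for the $i$-th state is of order $D^{(i-1)/n}N^{1-(i-1)/n}$. High-gain observers \cite{gauthier} reach this order when the ratio $D/N$ is known \cite{vasiljevic}. Sliding mode differentiators reach it when $D$ is known \cite{levant}, and they have fixed-time versions \cite{moreno}. For known $D$, Seeber and Haimovich \cite{seeber} recently constructed differentiators of every order that are optimal among exact ones, constant included. Switched gains, adaptive gains and dead zones have also been used to reduce the effect of noise \cite{ahrens,sanfelice,cocetti}.

\vspace{0.2cm}

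Prescribed-time observers converge at a chosen time $T$ by means of a gain that tends to infinity. They were introduced for linear systems in \cite{holloway} and extended to triangular systems in \cite{adil,deheij}. Abedou and Mameche \cite{source} showed that such an observer completely rejects a bounded disturbance in the last equation, although no bound on it is known. Their theorem needs an exact output, and algorithms of this type are fragile under arbitrarily small noise \cite{aldana}. Prescribed-time noise estimates are available for delayed output feedback of linear systems \cite{zhang}. The limits of prescribed-time regulation established in \cite{abdelaal} concern the noise-free case, and noise is listed there as an open question.

\vspace{0.2cm}

Each of these observers realizes a particular compromise between disturbances and noise. In this paper we determine, up to a constant, all compromises that are possible at time $T$ for a globally Lipschitz triangular system. We also show that a prescribed-time observer followed by one nonlinear filter realizes any of them. The disturbances may be unmatched and unbounded, and no regularity is required of the desired error bound as a function of their $L^p$ norms. The complete rejection proved in \cite{source} is the extreme case in which no noise is tolerated. Our constants are not sharp, so in the setting of \cite{seeber} we recover only the order of the error.

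\vspace{0.2cm}

Several ideas come from other fields. The necessary condition uses the two-point argument of optimal recovery \cite{micchelli}, and it is a deterministic analogue of the between-class modulus of Cai and Low \cite{cai}. The filter compares estimates obtained at different time scales, as in Lepskii's method \cite{lepskii,goldenshluger}. The singular start is that of expanding-memory filters \cite{morrison}. Our main contribution is that $2n$ differential equations suffice for every achievable specification.

\vspace{0.2cm}

Section II, \textbf{Preliminaries and Problem Formulation}, describes the uncertainty classes and the observer. Section III, \textbf{Robustness Analysis of the Prescribed-Time Observer}, proves the characterization and continues the estimate beyond $T$ in the matched case. Section IV, \textbf{Examples}, works out two applications.

\section{Preliminaries and Problem Formulation}

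\subsection{Preliminaries}

Let $A$ be the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and let $C=[1\ 0\ \cdots\ 0]$. Fix any $L$ for which $A-LC$ is Hurwitz, and let $P>0$ solve
\[
(A-LC)^TP+P(A-LC)=-I.
\]
We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_P=(z^TPz)^{1/2}$ and $r_+=\max\{r,0\}$. Components with index $n+1$ are zero, and differential relations hold almost everywhere. For $\ell\ge0$ put
\[
c=\min\Big\{1,\frac1{4\|P\|}\Big\},\qquad \lambda=\frac{2n(1+\ell)}{c}.
\]
The first lemma is the usual high-gain estimate \cite{gauthier} for a slowly varying gain.

\head{Lemma 1:} Let $\theta$ be locally absolutely continuous on an interval, with
\begin{equation}
\theta\ge\lambda,\qquad |\dot\theta|\le\theta^2/\lambda. \label{eq:slow}
\end{equation}
Suppose that
\[
\dot e_i=e_{i+1}+\Delta f_i-L_i\theta^ie_1+g_i,\qquad |\Delta f_i|\le\ell\sum_{k\le i}|e_k|,
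\]
and let $\Gamma=\diag\{1,\theta^{-1},\dots,\theta^{1-n}\}$. Then $W=\|\Gamma e\|_P$ satisfies
\[
\dot W\le-c\,\theta W+\|\Gamma g\|_P .
\]

\head{Proof:} With $z=\Gamma e$ and $J=\diag\{0,\dots,n-1\}$,
\[
\dot z=\theta(A-LC)z-(\dot\theta/\theta)Jz+\Gamma\Delta f+\Gamma g .
\]
The two middle terms have total norm at most $n(1+\ell)\theta\|z\|/\lambda\le\theta\|z\|/(4\|P\|)$. Hence
\[
\tfrac{d}{dt}W^2\le-\tfrac12\theta\|z\|^2+2W\|\Gamma g\|_P,
\]
and $\|z\|^2\ge W^2/\|P\|$ gives the claim. \hfill$\blacksquare$

\subsection{Problem Formulation}

The plant is
\begin{equation}
\left\{
\begin{aligned}
\dot x_i&=x_{i+1}+f_i(t,x_1,\dots,x_i)+d_i(t),\quad 1\le i\le n,\\
y&=x_1+d_0(t).
\end{aligned}\right. \label{eq:plant}
\end{equation}
Here $f$ is the nominal model, including any known input. The signal $d_i$ collects the disturbances and the unmodeled terms of equation $i$, and $d_0$ is the measurement noise. In \cite{source}, $d_n$ is bounded and all other $d_k$ vanish.

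We fix an index $j\in\{1,\dots,n\}$ and estimate $x_1,\dots,x_j$. The choice $j=n$ gives the whole state. We take $T/2$ as the unit of time, so that $T=2$, and write
\[
h=T-t .
\]
Multiplying $x_i$ by $(T/2)^{i-1}$ restores the form \eqref{eq:plant} after this change of unit. In the original units, all constants below also depend on $T$.

\head{Assumption 1:} Each $f_i$ is measurable in $t$, $f_i(\cdot,0)$ is locally integrable on $[0,\infty)$, and for a known $\ell$ and all $t,x,x'$,
\[
|f_i(t,x)-f_i(t,x')|\le\ell\sum_{k\le i}|x_k-x_k'| .
\]

\head{Assumption 2:} A number $\underline p>1$ is given. The perturbation $d=(d_0,\dots,d_n)$ lies in some \emph{box}
\[
\B=\{d:\ \|d_k\|_{L^{p_k}(0,T)}\le D_k,\ 0\le k\le n\},
\]
where $0\le D_k<\infty$, $1\le p_k\le\infty$ and $p_j\ge\underline p$. The box is not known.

\head{Remark 1:} Suppose that $f$ is only locally Lipschitz, uniformly in $t$, and that the state stays in a known compact set. Saturating the arguments of $f$ then yields Assumption 1, and all upper bounds below apply. Nothing is assumed about the range of the estimates.

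\head{Definition 1:} A \emph{specification} is any function $\gamma$ from the set of boxes to $[0,\infty]$. An \emph{estimator} is any map $\mathcal E$ from output records on $[0,T]$ to $\mathbb R$. It \emph{meets} $\gamma$ if
\[
|x_j(T)-\mathcal E(y)|\le\gamma(\B)
\]
for every box $\B$, every $d\in\B$ and every $x(0)\in\mathbb R^n$.

\vspace{0.2cm}

Prior knowledge is expressed by setting $\gamma=\infty$ on the boxes that are of no interest. With a box we associate two functions of $h\in(0,1]$:
\begin{align*}
\alpha_\B(h)&=\max_{k\ge j}D_k\,h^{k+1-j-1/p_k},\\
\beta_\B(h)&=\max_{k<j}D_k\,h^{k+1-j-1/p_k}.
\end{align*}
The first measures how far the perturbations can move $x_j$ within a time $h$. The second measures how large a change of $x_j$ they can hide for that long. Put $\omega=1-1/\underline p$.

\head{Definition 2:} A \emph{profile} is a pair of functions $\alpha,\beta:(0,1]\to[0,\infty)$ such that $h^{-\omega}\alpha$ and $h^n\beta$ are nondecreasing, while $h^{-n}\alpha$ and $\beta$ are nonincreasing. Its \emph{radius} is
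\[
R(\alpha,\beta)=\max\Big\{\beta(1),\ \sup_{0<h\le1}\min\{\alpha(h),\beta(h)\}\Big\}.
\]
A \emph{chain} is a nonempty set of profiles that is totally ordered by pointwise comparison of both functions.

\vspace{0.2cm}

Every pair $(\alpha_\B,\beta_{\B'})$ is a profile. Each function of a profile is locally Lipschitz and is either positive or identically zero. We define the \emph{window} $h_*$ of a profile as follows. If $\beta(1)\ge\alpha(1)$, then $h_*=1$. Otherwise $h_*$ is the unique solution of $\alpha(h)=\beta(h)$, or $h_*=0$ if $\beta\equiv0$. When $h_*>0$,
\begin{equation}
R(\alpha,\beta)=\beta(h_*)\ge\alpha(h_*). \label{eq:window}
\end{equation}

The observer has two stages. The first is a prescribed-time observer on $(0,T)$:
\begin{gather}
\dot\xi_i=\xi_{i+1}+f_i(t,\xi)+L_i\theta^i(y-\xi_1),\label{eq:first}\\
\theta(t)=\frac{\lambda}{\min\{t,T-t\}},\qquad \lim_{t\to0}t^{i+1}\xi_i(t)=0.\label{eq:start}
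\end{gather}
Thus it starts from rest in the coordinates $t^{i+1}\xi_i$. Remark 3 describes a start with finite gain. The second stage runs on $[1,T)$ from $\hat x(1)=\xi(1)$:
\begin{equation}
\dot{\hat x}_i=\hat x_{i+1}+f_i(t,\hat x)+Gh^{j-i-1}\varphi\big(h,h^{i-j}(\xi_i-\hat x_i)\big). \label{eq:second}
\end{equation}
It is designed by choosing a chain $\Sc$. The function $\varphi(h,r)$ is odd in $r$, and for $r\ge0$,
\begin{equation}
\varphi(h,r)=\sup_{(\alpha,\beta)\in\Sc}\min\big\{\alpha,\,(r-\kappa\max\{\alpha,\beta\})_+\big\}, \label{eq:phi}
\end{equation}
with $\alpha$ and $\beta$ evaluated at $h$. The constant $\kappa$ is given by Lemma 2 below, and $G=(2n+1+n\ell)(2\kappa+3)$. The function $\varphi$ is measurable in $h$, is $1$-Lipschitz in $r$ and vanishes at $r=0$. So \eqref{eq:second} has a unique solution on $[1,T)$.

\vspace{0.2cm}

Our goal is to find the specifications that some estimator meets, and to meet each of them, up to a constant, with this observer.

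\section{Robustness Analysis of the Prescribed-Time Observer}

\subsection{Estimation Error Dynamics}

The error $x-\xi$ has the dynamics of Lemma 1 with $g_i=d_i-L_i\theta^id_0$. Let $\theta$ be any gain satisfying \eqref{eq:slow} on $[s,t]\subset[0,T)$, and put $E(t,r)=\exp(-c\int_r^t\theta)$. We have $|\log(\theta(r)/\theta(t))|\le\lambda^{-1}\int_r^t\theta$ and $c\lambda\ge2n$. Therefore
\[
E(t,r)\,\theta(r)^a\le E(t,r)^{1/2}\,\theta(t)^a\qquad(|a|\le n).
\]
Take $a=1/p_k-k$ and use $\int_s^tE(t,r)^{1/2}\theta(r)\,dr\le2/c$. For $d\in\B$, H\"older's inequality gives
\[
\int_s^tE(t,r)\,\theta(r)^{1-k}|d_k(r)|\,dr\le\frac2c\,D_k\,\theta(t)^{1/p_k-k}.
\]
By Lemma 1, $z=\Gamma(x-\xi)$ satisfies
\begin{equation}
\|z(t)\|\le K_0\Big(E(t,s)\|z(s)\|+\sum_{k=0}^nD_k\theta(t)^{1/p_k-k}\Big), \label{eq:z}
\end{equation}
where $K_0$ depends only on $n$ and $L$.

\head{Remark 2:} The theorem of \cite{source} follows from \eqref{eq:z}. Its gain $\theta=(T/h)^{1+m}$, $m>0$, satisfies \eqref{eq:slow} on some interval $[s,T)$, whatever $\ell$ is. There $E(t,s)\le(\theta(s)/\theta(t))^{2n}$. If $d_n$ is bounded and the other $d_k$ vanish, then $x_i-\xi_i=O(\theta^{i-1-n})\to0$.

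\head{Lemma 2:} Problem \eqref{eq:first}--\eqref{eq:start} has exactly one solution. Let $\kappa=1+(n+1)K_0\lambda^n$. For $d\in\B$, $t\in[1,T)$ and $1\le i\le n$,
\begin{equation}
|x_i-\xi_i|\le(\kappa-1)\,h^{j-i}\max\{\alpha_\B(h),\beta_\B(h)\}. \label{eq:probe}
\end{equation}

\head{Proof:} The gain \eqref{eq:start} satisfies \eqref{eq:slow}, and $E(t,s)\le(s/t)^{2n}$ for $s\le t\le1$. The difference of two solutions of \eqref{eq:first} obeys \eqref{eq:z} without the sum. If both satisfy \eqref{eq:start}, their scaled difference at time $s$ is $o(s^{-2})$. Letting $s\to0$ proves uniqueness.

Let $\xi^s$ solve \eqref{eq:first} with $\xi^s(s)=0$. Since $x$ is bounded, \eqref{eq:z} gives $\|\Gamma\xi^s(t)\|=O(1/t)$, uniformly in $s\le t\le1$. For $s'<s$ it follows that
\[
\|\Gamma(\xi^s-\xi^{s'})(t)\|=O(s^{2n-1}t^{-2n}).
\]
So $\xi^s$ converges locally uniformly to a solution satisfying \eqref{eq:start}, and this solution obeys \eqref{eq:z} without the first term. For $t\ge1$ we have $\theta=\lambda/h$, and
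\[
|x_i-\xi_i|\le K_0\lambda^n\sum_{k=0}^nD_kh^{k+1-i-1/p_k}.
\]
This implies \eqref{eq:probe}. \hfill$\blacksquare$

\vspace{0.2cm}

With noise, the bound \eqref{eq:probe} for $x_j$ improves until $h$ reaches the window and may then diverge. The window is unknown. The second stage has to follow $\xi$ before that moment and must not be misled afterwards. Its error $e=x-\hat x$ satisfies
\begin{equation}
\dot e_i=e_{i+1}+\Delta f_i+d_i-Gh^{j-i-1}\varphi(h,r_i), \label{eq:e}
\end{equation}
where $r_i=h^{i-j}(\xi_i-\hat x_i)$ and $\Delta f_i=f_i(t,x)-f_i(t,\hat x)$.

\head{Lemma 3:} There is $K_1=K_1(n,L,\ell,\underline p)$ with the following property. Let $(\alpha,\beta)\in\Sc$ have radius $R$ and window $h_*$. Let $d\in\B$, where $\alpha_\B\le\alpha$ and $\beta_\B\le\beta$. Then
\begin{equation}
\limsup_{t\to T}|e_i(t)|\le K_1h_*^{j-i}R,\qquad 1\le i\le j, \label{eq:upper}
\end{equation}
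where the right side is zero if $h_*=0$. If $j=n$, then $\hat x$ has a limit at $T$.

\head{Proof:} Put $b=\max\{\alpha,\beta\}$ and $M=2\kappa+1$. For real $r,w$ with $|r-w|\le\kappa b(h)$, we claim that
\begin{align}
\sgn(w)\varphi(h,r)&\ge-\alpha(h), \label{eq:harm}\\
\sgn(w)\varphi(h,r)&\ge\alpha(h)\quad\text{if }|w|\ge Mb(h). \label{eq:pull}
\end{align}
The left side is negative only when $r$ and $w$ have opposite signs, and then $|r|\le\kappa b$. In that case the profiles above $(\alpha,\beta)$ contribute zero to \eqref{eq:phi}, and those below it contribute at most $\alpha$. Since $\Sc$ is a chain, \eqref{eq:harm} follows. If $|w|\ge Mb$, then $r$ has the sign of $w$ and $|r|\ge(\kappa+1)b$. The profile $(\alpha,\beta)$ itself then contributes $\alpha$, which proves \eqref{eq:pull}.

H\"older's inequality gives
\begin{equation}
\int_{T-h}^T|d_i|\le h^{j-i}b(h). \label{eq:tail}
\end{equation}
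We treat the two sides of the window separately.

\head{1. Before the Window ($h_*<h\le1$):} Here $b=\alpha>0$. Set
\[
w_i=h^{i-j}\Big(e_i+\int_t^Td_i\Big),\qquad U=\max_i\frac{|w_i|}{\alpha(h)} .
\]
By \eqref{eq:probe} and \eqref{eq:tail}, we have $|r_i-w_i|\le\kappa b$ and $|e_i|\le(U+1)h^{j-i}\alpha$. In particular $U\le\kappa$ at $t=1$, where all $r_i$ vanish.

The term $d_i$ cancels in $\dot w_i$. Also $0\le h\alpha'(h)\le n\alpha(h)$. So \eqref{eq:e} gives
\begin{align*}
h\frac{d}{dt}\frac{|w_i|}{\alpha}\le{}&2nU+(1+n\ell)(U+1)\\
&-G\,\frac{\sgn(w_i)\varphi(h,r_i)}{\alpha}.
\end{align*}
Apply this to an index attaining the maximum in $U$. By \eqref{eq:pull} and the choice of $G$, we get $\dot U\le0$ almost everywhere on the set where $M\le U\le M+1$. Hence $U\le M$, and
\begin{equation}
|e_i|\le(M+1)\,h^{j-i}b(h),\qquad 1\le i\le n. \label{eq:before}
\end{equation}
If $h_*=0$, this proves the lemma. Otherwise \eqref{eq:before} holds at $h=h_*$, by continuity if $h_*<1$ and by \eqref{eq:probe} if $h_*=1$.

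\head{2. Inside the Window ($0<h\le h_*$):} By \eqref{eq:probe}, we may use \eqref{eq:harm} with $w=h^{i-j}e_i$. Thus
\begin{equation}
\frac{d}{dt}|e_i|\le|e_{i+1}|+\ell\sum_{k\le i}|e_k|+|d_i|+Gh^{j-i-1}\alpha(h). \label{eq:inside}
\end{equation}
Note that $\beta$ does not appear here. Define
\[
V=\sum_{i=1}^n\pi_i|e_i|,\qquad
\pi_i=\begin{cases}h_*^{\,i-j},&i\le j,\\ h^{i-j},&i>j.\end{cases}
\]
The weights are nonincreasing in $i$, and $\pi_i\le\min\{h^{i-j},h_*^{i-j}\}$. For $j\le i<n$ we have $\dot\pi_{i+1}\le-\pi_i$, which cancels the term $\pi_i|e_{i+1}|$ in $\dot V$. For $i<j$ we have $\pi_i=\pi_{i+1}/h_*$. Consequently
\[
\dot V\le\Big(\frac1{h_*}+n\ell\Big)V+\sum_{i=1}^nh_*^{i-j}|d_i|+nG\,\frac{\alpha(h)}h .
\]
By \eqref{eq:window} and \eqref{eq:before}, $V(T-h_*)\le n(M+1)R$. By \eqref{eq:tail}, the sum has integral at most $nR$. Moreover
\[
\int_0^{h_*}\frac{\alpha(h)}h\,dh\le\frac{\alpha(h_*)}\omega\le\frac R\omega .
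\]
Gr\"onwall's inequality yields
\[
V\le n\,\mathrm{e}^{1+n\ell}(M+2+G/\omega)\,R=:K_1R
\]
on $[T-h_*,T)$, which proves \eqref{eq:upper}.

If $j=n$, then $e$ is bounded and the right side of \eqref{eq:inside} is integrable. So $|e_i|$ has a limit at $T$. Since $e_i$ is continuous, it has a limit as well. \hfill$\blacksquare$

\subsection{Robustness Analysis}

We can now state the main result.

\head{Theorem 1:} Let Assumptions 1 and 2 hold, and let $A-LC$ be Hurwitz. For a specification $\gamma$, consider the condition
\begin{equation}
R(\alpha_\B,\beta_{\B'})\le\max\{\gamma(\B),\gamma(\B')\}\quad\text{for all }\B,\B'. \label{eq:cond}
\end{equation}
There is $K=K(n,L,\ell,\underline p)$, independent of $\gamma$, such that the following statements hold.

\vspace{0.1cm}
\noindent(a) If $\gamma$ satisfies \eqref{eq:cond}, then either the first stage alone ($\hat x=\xi$) or the observer \eqref{eq:first}--\eqref{eq:phi} with a suitable chain satisfies
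\[
\limsup_{t\to T}\ \max_{i\le j}|x_i(t)-\hat x_i(t)|\le K\gamma(\B)
\]
for every box $\B$, every $d\in\B$ and every $x(0)$.

\vspace{0.1cm}
\noindent(b) If some estimator meets $\gamma$, then $K\gamma$ satisfies \eqref{eq:cond}.

\vspace{0.1cm}
\noindent In particular, for every estimator there is one observer of order at most $2n$ whose terminal error on each box is at most $K^2$ times the worst-case error of the estimator on that box.

\head{Proof of (a):} Condition \eqref{eq:cond} implies $\beta_\B(1)\le\gamma(\B)$.

Suppose first that $\beta_\B$ is bounded whenever $\gamma(\B)<\infty$. Each such $\beta_\B$ is a maximum of nonpositive powers of $h$, so it is constant. Since $\alpha_\B(h)\to0$ as $h\to0$, estimate \eqref{eq:probe} proves the claim for $\hat x=\xi$.

Otherwise there is a box $\B'$ with $\gamma(\B')<\infty$ and $\beta_{\B'}$ unbounded. For $0\le s<\infty$ put
\[
\alpha_s=\sup_{\gamma(\B)\le s}\alpha_\B,\qquad \beta_s=\sup_{\gamma(\B)\le s}\beta_\B ,
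\]
where an empty supremum is zero. These functions inherit the monotonicity properties of Definition 2. We check that they are finite.

First, $\beta_s(1)\le s$, so $\beta_s(h)\le sh^{-n}$. Next, let $s'=\max\{s,\gamma(\B')\}$ and choose $h_0$ with $\beta_{\B'}(h_0)>s'$. Then \eqref{eq:cond} forces $\alpha_s(h_0)\le s'$, and so $\alpha_s\le s'h_0^{-n}$.

Thus $\Sc=\{(\alpha_s,\beta_s):s\ge0\}$ is a chain. Interchanging suprema in the definition of $R$ gives
\[
R(\alpha_s,\beta_s)=\sup_{\gamma(\B_1),\gamma(\B_2)\le s}R(\alpha_{\B_1},\beta_{\B_2})\le s .
\]
For a box with $\gamma(\B)<\infty$, apply Lemma 3 with $s=\gamma(\B)$.

\head{Proof of (b):} Fix $\B$ and $\B'$, with parameters $(D_k,p_k)$ and $(D'_k,p'_k)$, and fix $k<j$. Let $x$ be a trajectory driven by some $d\in\B$ with $d_0=\dots=d_{j-1}=0$. Let $x'$ have the same first $k$ components as $x$, and let its other components solve equations $k+1,\dots,n$ of \eqref{eq:plant} without perturbation. The difference $\delta=x-x'$ satisfies
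\[
\dot\delta_i=\delta_{i+1}+f_i(t,x)-f_i(t,x')+d_i,\qquad i>k.
\]
By triangularity, $x'$ is a trajectory of \eqref{eq:plant} whose only perturbation is $d'_k=\delta_{k+1}$, and it has the same output as $x$. This includes $k=0$, where $d_0'$ is noise. An estimator returns the same value for both trajectories. Hence
\begin{equation}
\|\delta_{k+1}\|_{L^{p_k'}}\le D_k'\ \Longrightarrow\ |\delta_j(T)|\le\gamma(\B)+\gamma(\B'). \label{eq:two}
\end{equation}
We use \eqref{eq:two} once for each term in the definition of $R$.

\head{1. A Hidden Initial State:} Take $d=0$ and $c_1=\frac12\mathrm{e}^{-2(1+n\ell)}$. Prescribe $\delta_j(T)=c_1D_k'$ and $\delta_i(T)=0$ for $i\ne j$. Gr\"onwall's inequality in backward time gives $|\delta_{k+1}|\le D_k'/2$ on $[0,2]$, so \eqref{eq:two} applies. Maximizing over $k<j$, we obtain
\[
c_1\beta_{\B'}(1)\le\gamma(\B)+\gamma(\B').
\]

\head{2. A Hidden Pulse:} Fix $h\in(0,1]$. Choose $l\ge j$ and $k<j$ attaining the maxima in $\alpha_\B(h)$ and $\beta_{\B'}(h)$. Put
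\begin{gather*}
\eta=\frac1{16\,n\,n!\,(1+\ell)},\qquad H=\eta h,\\
\sigma=\tfrac14\eta^n\min\{\alpha_\B(h),\beta_{\B'}(h)\}.
\end{gather*}
We may assume $\sigma>0$. Let $d_l=\sigma H^{j-l-1}$ on $[T-H,T]$, and let $d$ vanish otherwise. Then $d\in\B$, because
\[
\|d_l\|_{L^{p_l}}\le\sigma\eta^{-n}h^{j-l-1+1/p_l}\le D_l .
\]
Take $\delta=0$ on $[0,T-H]$. Use the time variable $(t-T+H)/H\in[0,1]$ and the coordinates $\chi_i=H^{i-j}\delta_i/\sigma$, $i>k$. They form an integrator chain with zero initial state and a unit input in equation $l$. Each equation has an additional term of size at most $n\ell\eta\max_i|\chi_i|$.

Since $n\ell\eta\le1$, Gr\"onwall's inequality gives $\max_i|\chi_i|\le4$. Comparison with the chain without the additional terms then gives
\[
\chi_j(1)\ge\frac1{(l+1-j)!}-8n\ell\eta\ge\frac1{2\,n!}.
\]
Moreover
\[
\|\delta_{k+1}\|_{L^{p'_k}}\le4\sigma H^{j-k-1+1/p'_k}\le D'_k,
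\]
since the exponent is nonnegative and $H\le h$. So \eqref{eq:two} yields $\sigma/(2\,n!)\le\gamma(\B)+\gamma(\B')$.

\vspace{0.1cm}
As $h$ was arbitrary, the two cases prove (b). For the last assertion, let $\gamma(\B)$ be the worst-case error of the estimator on $\B$, and apply (a) to $K\gamma$. \hfill$\blacksquare$

\head{Corollary 1:} Under the hypotheses of Theorem 1:

\noindent(i) The least worst-case error for $x_j(T)$ on a box $\B$ is within a factor $K$ of $R(\alpha_\B,\beta_\B)$.

\noindent(ii) Complete rejection on $\B$ is possible if and only if $D_0=\dots=D_{j-1}=0$. The first stage achieves it on all such boxes at once.

\noindent(iii) Suppose that $(D_k,p_k)$ is known for all $k<j$, or that it is known for all $k\ge j$. Then one observer is optimal within a factor $K^2$ for all values of the remaining amplitudes and exponents.

\head{Proof:} Consider a family of boxes that share $\alpha_\B$ or share $\beta_\B$. Put $\gamma(\B)=R(\alpha_\B,\beta_\B)$ on the family and $\gamma=\infty$ elsewhere. Then \eqref{eq:cond} holds, and Theorem 1 gives (i) and (iii). Finally, $R(\alpha_\B,\beta_\B)=0$ exactly when $\beta_\B\equiv0$. Together with \eqref{eq:probe}, this gives (ii). \hfill$\blacksquare$

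\head{Remark 3:} The first stage can instead be started at a time $s\in(0,1]$, with finite gain and any value $\xi(s)$. For $t\ge1$ we have $E(t,s)\le s^{2n}h^n$. The first term of \eqref{eq:z} is then absorbed in the proof of Lemma 2 by the term $k=n$. Theorem 1(a) remains true for those $d\in\B$ that satisfy
\[
\|d_n\|_{L^{p_n}}+s^{2n}\|x(s)-\xi(s)\|\le D_n .
\]
The complete rejection in Corollary 1(ii) therefore holds for every initial estimate.

\subsection{Robustness After the Prescribed Time}

In this subsection $n\ge2$ and $d_1=\dots=d_{n-1}=0$. We suppose that $|d_n|\le D$ and $|d_0|\le N$ on $[0,\infty)$, and that $d_0$ is right-continuous. We take $\underline p=\infty$ and put
\[
\rho_i(D,N)=\max\{N,\ D^{(i-1)/n}N^{1-(i-1)/n}\}.
\]
For two boxes of this kind, $R(\alpha_\B,\beta_{\B'})=\rho_j(D,N')$.

Let $N_0>0$, and let $\mathcal P\subset[0,\infty)\times[N_0,\infty)$ be a nonempty set of pairs $(D,N)$ that is totally ordered componentwise. Up to time $T$ we use \eqref{eq:first}--\eqref{eq:phi} with $j=n$ and the chain $\{(Dh,Nh^{1-n}):(D,N)\in\mathcal P\}$. Lemma 3 gives
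\begin{equation}
|e_i(T^-)|\le K_1\rho_i(D,N),\qquad (D,N)\in\mathcal P. \label{eq:hand}
\end{equation}

The continuation has parameters $Q>1$, $\tau\ge1$ and $0<\varepsilon\le1/4$. Map $\mathcal P$ by
\[
(D,N)\mapsto\varepsilon^{-1}(\max\{D,\lambda^nN\},\,N).
\]
Close the image, fill its gaps by segments and, if it is bounded, prolong it radially from its top point. The result is a monotone curve. Write its points as $(\nu\theta^n,\nu)$, so that $\theta\ge\lambda$. Along the curve, $v=\nu\theta$ increases strictly and continuously from some $v_0>0$ to infinity. For $q=0,1,\dots$, \emph{level} $q$ is the point $(\nu_q\theta_q^n,\nu_q)$ at which $v$ equals $v_q=Q^qv_0$.

The observer runs in cycles, starting at $t_0=T$ with level $q_0=0$. Cycle $a$ consists of the following steps.
\begin{itemize}
\item Reset $\hat x_1$ to $y(t_a)$. Then let $\hat x$ follow \eqref{eq:first} with the constant gain $\theta_{q_a}$.
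\item Stop as soon as $|y-\hat x_1|\ge\nu_{q_a}$ (an \emph{alarm}), and at the latest after a time $\tau/\theta_{q_a}$. Let $r_a$ be the final value of $|y-\hat x_1|$, and let $\Delta_a=t_{a+1}-t_a$ be the duration. Right-continuity gives $\Delta_a>0$.
\item Without an alarm, set $q_{a+1}=(q_a-1)_+$. After an alarm, let $q_{a+1}$ be the least $q>q_a$ with
\begin{equation}
r_a\le\nu_q/2+v_q\Delta_a. \label{eq:rule}
\end{equation}
\end{itemize}

\head{Theorem 2:} Under Assumption 1 and the hypotheses of this subsection, there are $Q,\tau,\varepsilon,K'$, depending only on $n,L,\ell$, with the following property. For every $(D,N)\in\mathcal P$ and every $x(0)$, the gain is bounded on $[T,\infty)$, the times $t_a$ tend to infinity, and
\[
|e_i(t)|\le K'\rho_i(D,N),\qquad t\ge T,\quad 1\le i\le n.
\]

\head{Proof:} Both $\nu$ and $\nu\theta^n$ are nondecreasing along the curve, and $v^n=\nu^{n-1}\cdot\nu\theta^n$. Hence $\nu\theta^i$ is nondecreasing for $0\le i\le n$, and it grows by a factor at most $Q^n$ from one level to the next. For $1\le i\le n-1$ this factor is at least $Q^{1/n}$.

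Let $q_*$ be the first level at or above the image of $(D,N)$. Subscripts $*$ and $+$ refer to the levels $q_*$ and $q_*+1$. Then $N\le\varepsilon\nu_*$, $D\le\varepsilon\nu_*\theta_*^n$, and
\begin{equation}
\rho_i(D,N)\le\varepsilon\nu_*\theta_*^{i-1}\le(Q\lambda)^n\rho_i(D,N). \label{eq:level}
\end{equation}
Put $|e|_*=\max_i|e_i|/(\nu_*\theta_*^{i-1})$, and define $|e|_+$ likewise. The constants $C_1,C_2,C_3\ge1$ below do not depend on $Q,\tau,\varepsilon$.

\head{1. Low Levels:} A \emph{run} is a maximal sequence of consecutive cycles of level at most $q_*$. Consider a run that starts with $|e|_*\le1$. During it, $|e_1|\le2\nu_*$ and $r_a\le3\nu_*$.

We first bound the resets. Put $u_a=\max\{r_a,\nu_{q_a}\}$. If cycles $a$ and $a+1$ belong to the run, then
\begin{equation}
u_a\le\nu_{q_{a+1}}/2+v_*\Delta_a . \label{eq:tele}
\end{equation}
After an alarm this follows from \eqref{eq:rule}. Without an alarm, $u_a=\nu_{q_a}=v_{q_a}\Delta_a/\tau$.

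Take the resets interior to the run that lie in a time interval of length $1/\theta_*$. Let $S$ be the sum of $u_a$ over the cycles between the first and the last of them. Summing \eqref{eq:tele} and using $\nu_{q_{a+1}}\le\min\{u_{a+1},\nu_*\}$ gives
\[
S\le S/2+\nu_*/2+\nu_* .
\]
So $S\le3\nu_*$. Including the first one, these resets have total size at most $6\nu_*$.

Between resets, $e$ has the dynamics of Lemma 1 with $\theta=\theta_*$ and
\[
g_i=d_i+L_i\theta_*^ie_1-L_i\theta_{q_a}^i(y-\hat x_1).
\]
Here $|g_i|\le(1+3|L_i|)\nu_*\theta_*^i$. A reset of size $r_a$ increases $W$ by at most $\|P\|^{1/2}r_a$. Summing a geometric series over intervals of length $1/\theta_*$, we obtain $|e|_*\le C_1$ throughout the run.

\head{2. No Overshoot of the Level:} During the run,
\[
|\dot e_1|\le|e_2|+\ell|e_1|+|L_1|v_*\le C_2v_* .
\]
The residual $y-\hat x_1=e_1+d_0$ vanishes at $t_a$. Hence $r_a\le2N+C_2v_*\Delta_a$. If $Q\ge C_2$, then $q=q_*+1$ satisfies \eqref{eq:rule}. A run that ends is therefore followed by a cycle of level exactly $q_*+1$.

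\head{3. Return to a Low Level:} That cycle starts, at some time $t_a$, with $|e_1|\le N$. So $|e(t_a)|_+\le\max\{\varepsilon,C_1Q^{-1/n}\}$. Lemma 1 with $\theta=\theta_+$ and $g_i=d_i-L_i\theta_+^id_0$ gives
\[
|e(t)|_+\le C_1C_3Q^{-1/n}\mathrm{e}^{-c\theta_+(t-t_a)}+2C_3\varepsilon .
\]
Choose $Q=\max\{C_2,(4C_1C_3)^n\}$. Then choose $\tau\ge1$ with $\mathrm{e}^{-c\tau}\le Q^{-n}$, and let
\[
\varepsilon=\min\{Q^{-n}/(8C_3),\,1/K_1\}.
\]
Now $|e|_+\le1/2$ during the cycle, so no alarm occurs. At its end $|e|_+\le Q^{-n}$, and hence $|e|_*\le1$. The reset preserves this bound, and a new run starts at level $q_*$.

\vspace{0.1cm}
By \eqref{eq:hand} and \eqref{eq:level}, the first run also starts with $|e|_*\le1$. By induction, the level never exceeds $q_*+1$, and $|e|_*\le\max\{C_1,Q^n\}$. With \eqref{eq:level}, this is the required bound.

Every alarm raises the level, so any $q_*+2$ consecutive cycles include one without an alarm. That cycle lasts at least $\min_{q\le q_*+1}\tau/\theta_q$. Thus $t_a\to\infty$. \hfill$\blacksquare$

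\head{Corollary 2:} In the setting of Theorem 2, let $j\ge2$. Let $\gamma(D,N)$ satisfy \eqref{eq:cond} on the boxes of this subsection and be finite at some point with $N>0$. For every $\gamma_0>0$ there is a set $\mathcal P$ for which
\[
\sup_{t\ge T}\ \max_{i\le j}|e_i(t)|\le K'\max\{\gamma(D,N),\gamma_0\}
\]
whenever $\gamma(D,N)<\infty$.

\head{Proof:} Let $D(s)$ and $N(s)$ be the suprema of $D$ and $N$ over $\{\gamma\le s\}$. As in the proof of Theorem 1(a), they are finite and $\rho_j(D(s),N(s))\le s$. Choose $s_1$ with $N(s_1)>0$, and then $N_0\in(0,N(s_1)]$ with $\rho_j(D(s_1),N_0)\le\gamma_0$. Let $\mathcal P$ consist of the pairs $(D(s),\max\{N(s),N_0\})$. At such a pair, $\rho_i\le\rho_j\le\max\{s,\gamma_0\}$ for $i\le j$. Apply Theorem 2 with $s=\gamma(D,N)$. \hfill$\blacksquare$

\section{Examples}

Both examples are analytical.

\subsection{Example 1}

We add noise to the test system of \cite{source}:
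\[
\dot x_1=x_2-\sin x_1,\qquad \dot x_2=d_2,\qquad y=x_1+d_0 .
\]
As in that paper, the whole term $d_2=-x_1-0.02x_2^3+u+d$ is treated as unknown. Take $j=2$, $|d_2|\le D$ and $|d_0|\le N$. Condition \eqref{eq:cond} reads
\[
\max\{N',\sqrt{DN'}\}\le\max\{\gamma(D,N),\gamma(D',N')\}.
\]
The observer of \cite{source} has $\gamma(D,0)=0$ for all $D$. By Theorem 1(b), every estimator with this property has infinite worst-case error for each $N>0$. This agrees with \cite{aldana} and with Bakushinskii's observation for ill-posed problems \cite{bakushinskii}.

Suppose instead that a noise bound $N_0>0$ is known. The chain $\{(Dh,N_0/h):D\ge0\}$ gives the dead zone
\[
\varphi(h,r)=\min\Big\{\frac r{\kappa+1},\Big(r-\frac{\kappa N_0}h\Big)_+\Big\},\qquad r\ge0 .
\]
By Lemma 3, $|e_2(T^-)|\le K_1\max\{N_0,\sqrt{DN_0}\}$ for every $D$. If only a bound $\bar D$ on the disturbance is known, the chain $\{(\bar Dh,N/h):N\ge0\}$ gives the saturation
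\[
\varphi(h,r)=\min\{\bar Dh,(r-\kappa\bar Dh)_+\},\qquad r\ge0 .
\]
The error is then at most $K_1\max\{N,\sqrt{\bar DN}\}$ for every $N\ge0$.

The first of these bounds is out of reach, with any constant, for an observer given by an ordinary differential equation whose vector field and output map are locally bounded up to and including $t=T$. To see this, add to a fixed nominal trajectory the pulse from the proof of Theorem 1(b), with $k=0$, $l=2$ and $\sigma=\Lambda/H$. It has amplitude $D=\Lambda/H^2$. It changes the output by at most $4\Lambda$, and only on $[T-H,T]$. So the estimate at $T$ stays bounded as $H\to0$. But $x_2(T)$ moves by at least $\Lambda/(4H)$, while $\sqrt{DN_0}=\sqrt{\Lambda N_0}/H$. Taking $\Lambda$ large gives a contradiction. This applies in particular to every high-gain observer with constant gain.

\subsection{Example 2}

Let $n=3$, let a noise bound $N_0>0$ be known, and let each equation carry a bounded disturbance of unknown amplitude $D_1,D_2,D_3$. For $j=2$,
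\[
R(\alpha_\B,\beta_{\B'})=\max\big\{N_0,\,D_1',\,(N_0D_2)^{1/2},\,(N_0^2D_3)^{1/3}\big\}.
\]
No term involves unknown amplitudes of both boxes. Hence $\gamma(\B)=R(\alpha_\B,\beta_\B)$ satisfies \eqref{eq:cond} on this family. One observer of order six thus estimates $x_2(T)$ with optimal order for all three amplitudes.

For $j=3$, the radius contains the mixed term $(D_1'D_3)^{1/2}$. Take $N_0=1$ and $\Lambda\ge1$. Let $\B$ have $D_3=\Lambda^3$ and let $\B'$ have $D_1'=\Lambda^2$, with the other disturbance amplitudes zero. Each box alone has radius $\Lambda^2$, whereas $R(\alpha_\B,\beta_{\B'})=\Lambda^{5/2}$. By Theorem 1(b), no estimator of $x_3(T)$ has optimal order for all amplitudes.

\section{Conclusion}

For globally Lipschitz triangular systems with $L^p$ perturbations as in Assumption 2, condition \eqref{eq:cond} describes, up to a constant, the error bounds that can be guaranteed at a prescribed time. An observer of order at most $2n$ attains each of them. For bounded matched disturbances and bounded right-continuous noise, bounds that allow some noise can be kept for all later times, up to an arbitrarily small floor. The constants and gains used here are conservative. We have not determined the sharp constants, nor treated unmatched disturbances after the prescribed time.

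\begin{thebibliography}{99}
\bibitem{gauthier} J.-P. Gauthier, H. Hammouri, and S. Othman, ``A simple observer for nonlinear systems: Applications to bioreactors,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{vasiljevic} L. K. Vasiljevic and H. K. Khalil, ``Error bounds in differentiation of noisy signals by high-gain observers,'' \emph{Syst. Control Lett.}, vol. 57, 2008.
\bibitem{levant} A. Levant, ``Higher-order sliding modes, differentiation and output-feedback control,'' \emph{Int. J. Control}, vol. 76, 2003.
\bibitem{moreno} J. A. Moreno, ``Arbitrary order fixed-time differentiators,'' arXiv:2011.02012, 2020.
\bibitem{seeber} R. Seeber and H. Haimovich, ``Deterministically optimal robust exact differentiators of arbitrary order,'' arXiv:2609.15564, 2026.
\bibitem{ahrens} J. H. Ahrens and H. K. Khalil, ``High-gain observers in the presence of measurement noise: A switched-gain approach,'' \emph{Automatica}, vol. 45, 2009.
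\bibitem{sanfelice} R. G. Sanfelice and L. Praly, ``On the performance of high-gain observers with gain adaptation under measurement noise,'' \emph{Automatica}, vol. 47, 2011.
\bibitem{cocetti} M. Cocetti, S. Tarbouriech, and L. Zaccarian, ``High-gain dead-zone observers for linear and nonlinear plants,'' \emph{IEEE Control Syst. Lett.}, vol. 3, 2019.
\bibitem{holloway} J. Holloway and M. Krsti\'c, ``Prescribed-time observers for linear systems in observer canonical form,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{adil} A. Adil, I. N'Doye, A. Hamaz, A. Zemouche, and T.-M. Laleg-Kirati, ``Prescribed-time high-gain nonlinear observer design for triangular systems,'' in \emph{Proc. 9th Int. Conf. Systems and Control}, 2021.
\bibitem{deheij} V. de Heij, M. U. B. Niazi, K. H. Johansson, and S. Ahmed, ``Distributed prescribed-time observer for nonlinear systems in block-triangular form,'' \emph{IEEE Control Syst. Lett.}, vol. 9, 2025.
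\bibitem{source} A. Abedou and O. Mameche, ``Prescribed-time observer is naturally robust against disturbances and uncertainties,'' arXiv:2509.16836, 2025.
\bibitem{aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol. 158, 111284, 2023.
\bibitem{zhang} K.-K. Zhang and E. Fridman, ``Using artificial delays for prescribed/fixed-time static output feedback control of linear systems,'' arXiv:2610.33878, 2026.
\bibitem{abdelaal} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{micchelli} C. A. Micchelli and T. J. Rivlin, ``A survey of optimal recovery,'' in \emph{Optimal Estimation in Approximation Theory}. Plenum, 1977.
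\bibitem{cai} T. T. Cai and M. G. Low, ``On adaptive estimation of linear functionals,'' \emph{Ann. Statist.}, vol. 33, 2005.
\bibitem{lepskii} O. V. Lepskii, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol. 35, 1990.
\bibitem{goldenshluger} A. Goldenshluger and A. Nemirovski, ``On spatially adaptive estimation of nonparametric regression,'' \emph{Math. Methods Statist.}, vol. 6, 1997.
\bibitem{morrison} N. Morrison, \emph{Introduction to Sequential Smoothing and Prediction}. McGraw-Hill, 1969.
\bibitem{bakushinskii} A. B. Bakushinskii, ``Remarks on choosing a regularization parameter using the quasi-optimality and ratio criterion,'' \emph{USSR Comput. Math. Math. Phys.}, vol. 24, 1984.
\end{thebibliography}

\end{document}
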